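\documentclass[lettersize,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}

\begin{document}

\title{Matching fully supervised MRI reconstruction from noisy, sub-sampled training data: the exact minimax error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust SSDU trains a reconstruction network on noisy, sub-sampled Magnetic Resonance Imaging (MRI) data. Its guarantee, like those of later splitting methods, concerns the posterior mean given a degraded copy of the data, whereas supervised training targets the posterior mean given all of the data. We determine how much of this gap is unavoidable. We minimize the Robust SSDU loss over functions that are posterior means of some prior, and bound the excess error over the supervised optimum. The bound holds for every bounded signal distribution, every mask distribution, every test mask and any known density of independent additive noise. It is zero in the original setting of Robust SSDU. When each scan has a fixed budget of $m$ random samples and the noise is symmetric, we find the minimax excess error exactly. It is proportional to a product of $m$ contraction coefficients, and the proposed method attains it within a factor of four. Splitting loses at least order $m^{-2}$. We also find, up to a constant, the budget needed to generalize to denser test masks, and we treat losses on the root-sum-of-squares image. For Gaussian noise and $n$ training scans, we prove a $1/n$ rate up to a remainder that decays faster than any power of $m$.
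\end{abstract}

\section{Introduction}

An accelerated MRI scan measures a noisy subset of k-space. Given clean, fully sampled training data and a squared error loss, supervised learning targets the posterior mean of the ground truth given the scan. We call this estimator the \emph{benchmark}. Self-supervised learning aims to approach the benchmark using accelerated scans alone.

Self-Supervised Learning via Data Undersampling (SSDU) \cite{yaman} hides some of the samples and trains a network to predict them. Millard and Chiew justified it in \cite{mc23}, and in \cite{mc} combined it with Noisier2Noise \cite{moran} to obtain Robust SSDU. Their main theorem shows that, for Gaussian noise, Robust SSDU yields the posterior mean given an input that has lost some samples and gained some noise. This is not the benchmark. Their experiments instead apply the network to the unmodified scan, a step that they note is outside their theory.

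Later work removes part of this restriction. On the sampled locations, losses based on Stein's estimate avoid further noise \cite{ensure}, and recorruption has been extended beyond Gaussian noise \cite{gr2r}. On the unsampled locations, the guarantees for Ambient Diffusion \cite{ambient}, Equivariant Splitting \cite{es} and UNITS \cite{units} still condition on a subset of the scan, or average over such subsets: see \cite{td} for a survey. They require the input and the target location to be acquired together with positive probability.

For Bernoulli masks, that requirement is met because an infinite training set contains fully sampled scans. A protocol of fixed duration produces no such scans. The signal distribution is then not identifiable \cite{zhong}, and no training example contains a complete input together with a location missing from it. The guarantees above do not say whether the benchmark can be learned in this case.

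This paper answers that question. We keep the Robust SSDU loss, but parameterize the network by a prior, and at inference we apply the posterior mean of that prior to the unmodified scan. We call this ``Posterior SSDU''. Claim \ref{clm:main} bounds its excess error over the benchmark for arbitrary masks and for noise that need not be Gaussian. For a fixed budget and symmetric noise, Claim \ref{clm:exact} shows that the smallest worst-case excess error of any method on a training mask $\Gamma$ is exactly
\begin{equation*}
\Big(\prod_{i\in\Gamma\setminus C}\eta_i\Big)\sum_{j\notin\Gamma}a_j^2 .
\end{equation*}
Here $C$ is the calibration region, $a_j$ bounds the signal at location $j$, and $\eta_i$ is a contraction coefficient, which is less than one for Gaussian noise. Posterior SSDU is within a factor of four of this value, while splitting is exponentially far from it. The remaining claims concern denser test masks, image-domain losses and finite training sets. To our knowledge, these are the first matching upper and lower bounds on the gap to the benchmark under a fixed sampling budget. The paper is theoretical and reports no experiments.

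\subsection{Notation}

There are $q$ k-space locations, each holding a vector in $\mathbb{C}^c$, with one entry per coil. We identify $\mathbb{C}^c$ with $\mathbb{R}^{2c}$ when taking densities and gradients. The ground truth, written $Y_0$ in \cite{mc}, is $X=(X_1,\ldots,X_q)$. The noise is $N$, and $Y=X+N$. A set in a subscript denotes restriction, so a scan with mask $\Omega$ is $Y_\Omega$. A function of $Y_\Omega$ is also given $\Omega$.

The law of $X$ is $P$, and the law of $X_T$ is $P_T$. For any prior $Q$, let
\begin{equation}
h_Q(Y_\Gamma)=\E_Q[X\,|\,Y_\Gamma].
\end{equation}
We set $h_Q=0$ where the density of $Y_\Gamma$ under $Q$ vanishes. The benchmark is $h_P$. The \emph{excess error} of an estimator $h$ on a test mask $\Gamma$ is
\begin{align}
\Ex_\Gamma(h)&=\E_P\|h(Y_\Gamma)-X\|^2-\E_P\|h_P(Y_\Gamma)-X\|^2\nonumber\\
&=\E_P\|h(Y_\Gamma)-h_P(Y_\Gamma)\|^2 .
\end{align}

\section{Theory: background}

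Section \ref{sec:rssdu} recalls the theorem that we improve. Section \ref{sec:sdpi} recalls two facts from information theory on which the improvement rests.

\subsection{Robust SSDU}\label{sec:rssdu}

Let $\Lambda$ be a second random mask, let $\Nt$ be white complex Gaussian noise, and let $\Yt=Y+\Nt$. The unweighted Robust SSDU loss is
\begin{equation}
\Lc(f)=\E\sum_{j\in\Omega}\big\|f(\Yt_{\Lambda\cap\Omega})_j-Y_j\big\|^2. \label{eqn:loss}
\end{equation}

\begin{result}\label{res:rssdu}
Let $N$ and $\Nt$ be white Gaussian with variances $\sigma_n^2$ and $\alpha^2\sigma_n^2$. Let the locations enter $\Omega$ and $\Lambda$ independently, with probabilities $p_j>0$ and $\widetilde p_j$, where $\widetilde p_j<1$ if $p_j<1$. Write $A=\Lambda\cap\Omega$. An unrestricted minimizer $f$ of \eqref{eqn:loss} satisfies
\begin{equation*}
\E[X_j|\Yt_A]=
\begin{cases}
\big((1+\alpha^2)f(\Yt_A)_j-\Yt_j\big)/\alpha^2,& j\in A,\\
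f(\Yt_A)_j,& j\notin A.
\end{cases}
\end{equation*}
\end{result}
\begin{proof}
See Claim 1 of \cite{mc} and the correction formula that follows it.
\end{proof}

We have made independence across locations explicit, since the proof in \cite{mc} conditions on one entry at a time.

\subsection{Comparing noise with erasure}\label{sec:sdpi}

Suppose that $\|X_j\|\le a_j$ and that the $N_j$ are independent, with densities $w_j$. The \emph{contraction coefficient} $\eta_j\in[0,1]$ is the least number such that
\begin{equation}
\Var\big(\E[g(X_j)|Y_j]\big)\le\eta_j\Var\big(g(X_j)\big) \label{eqn:eta}
\end{equation}
for every law of $X_j$ on the ball of radius $a_j$ and every real, square-integrable $g$. Given a mask $\Gamma$, let $S$ be the random subset that keeps each $i\in\Gamma$ independently with probability $\eta_i$. The next result says that a noisy scan on $\Gamma$ explains no more variance than a clean scan on $S$.

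\begin{result}\label{res:erase}
Let $Z$ be real and square-integrable, let $W$ be any random variable, and let $(Z,W,X)$ be independent of $N$. Then
\begin{equation*}
\E\big[\E[Z|W,Y_\Gamma]^2\big]\le\sum_{T\subseteq\Gamma}\Pb[S=T]\,\E\big[\E[Z|W,X_T]^2\big].
\end{equation*}
\end{result}

\begin{result}\label{res:binary}
Suppose that $w_j$ is symmetric about zero. Let $s$ be a uniform sign and $w_\pm=w_j(\cdot\mp x)$. Then
\begin{align}
\eta_j&=\max_{\|x\|\le a_j}\E\big[\E[s|sx+N_j]^2\big]\nonumber\\
&=\max_{\|x\|\le a_j}\Big(1-\int\frac{2w_+w_-}{w_++w_-}\Big). \label{eqn:binary}
\end{align}
For $N_j\sim\mathcal{CN}(0,\sigma_n^2I)$ and $\gamma_j=2a_j^2/\sigma_n^2$,
\begin{equation}
\gamma_j/(1+\gamma_j)\le\eta_j\le1-e^{-\gamma_j}. \label{eqn:gauss}
\end{equation}
\end{result}

Result \ref{res:erase} is a variance form of the erasure comparison of Polyanskiy and Wu \cite{pw}. Result \ref{res:binary} specializes the reduction to binary inputs of Ordentlich and Polyanskiy \cite{op}. Appendix \ref{app:background} proves both in the form needed here. A related reduction from noise to erasure is used in cryptography to show that secret sharing withstands noisy leakage \cite{ddf}.

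\section{Theory: proposed method}

We make three assumptions.
\begin{enumerate}
\item The law $P$ belongs to the set $\Pc$ of all laws with $\|X_j\|\le a_j$ for every $j$, where the $a_j>0$ are known.
\item The $N_j$ are independent, with known densities and finite variances. The further noise $\Nt$ is white complex Gaussian with any variance $\tau^2>0$.
\item The variables $X$, $N$, $\Nt$ and $(\Omega,\Lambda)$ are independent, and $\Pb[\Lambda\supseteq\Omega\,|\,\Omega]>0$.
\end{enumerate}
The last condition holds for a Bernoulli $\Lambda$ with all $\widetilde p_j>0$. The dependence between the locations of $X$ is arbitrary, as is the law of $\Omega$.

A set $T$ is \emph{covered} if $\Pb[T\subseteq\Omega]>0$. A prior $Q\in\Pc$ is \emph{consistent} if $Q_T=P_T$ for every covered $T$.

Our main example is a \emph{budget-$m$ design}. Here $\Omega$ consists of a fixed, possibly empty, calibration region $C$ and exactly $m$ other locations, with $1\le m<q-|C|$, and every such mask has positive probability. Variable density Bernoulli sampling conditioned on the number of samples is of this type. In a budget-$m$ design, $T$ is covered if and only if $|T\setminus C|\le m$.

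\subsection{Posterior SSDU}

For $Q\in\Pc$, define the training network
\begin{equation}
f_Q(\Yt_A)=\E_Q[X+N\,|\,\Yt_A].
\end{equation}
Posterior SSDU minimizes $\Lc(f_Q)$ over $Q$ and returns $h_Q$. Inference uses no second mask, further noise or correction term. For instance, if $Q$ has atoms $x^{(l)}$ with masses $\theta_l$ and the noise is white Gaussian, $h_Q$ averages the atoms with softmax weights proportional to $\theta_l\exp(-\|Y_\Gamma-x^{(l)}_\Gamma\|^2/\sigma_n^2)$.

Parameterizing an estimator by a prior is known in empirical Bayes as $g$-modeling \cite{efron14}, and priors are fitted to corrupted images in \cite{bora,rozet}. The new point is that the fitted prior gives nearly the right estimator even when it is not identifiable and is far from $P$.

\begin{claim}\label{clm:main}
The minimizers of $\Lc(f_Q)$ over $\Pc$ are exactly the consistent priors. For every consistent $Q$ and every test mask $\Gamma$,
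\begin{equation}
\Ex_\Gamma(h_Q)\le8\sum_{j=1}^q a_j^2\,\epsilon_j, \label{eqn:main}
\end{equation}
where $\epsilon_j=\Pb[S\cup\{j\}\text{ is not covered}]$. If $\Gamma$ is covered, $8$ can be replaced by $4$.
\end{claim}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For the masks of Result \ref{res:rssdu}, every set is covered. Then $Q=P$, in line with the identifiability results of \cite{bora}, and the loss \eqref{eqn:loss} yields the benchmark itself for every $\tau$ and every admissible noise density. In this case, with Gaussian noise, the proof needs only $\E\|X\|^2<\infty$ in place of the bounds $a_j$.

The main content of Claim \ref{clm:main} concerns other masks. Splitting requires the whole input to be covered together with the target. Claim \ref{clm:main} requires this only of the thinned set $S$, and only with high probability.

\subsection{The exact cost of self-supervision}

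A \emph{learner} is any rule that maps the law of $(\Omega,Y_\Omega)$ to an estimator $h$. It may use the $a_j$ and the noise densities, and it may be randomized, in which case we average its excess error. This includes every method trained on a finite set of scans. The minimax excess error is
\begin{equation}
\Rm_\Gamma=\inf_{\text{learners}}\ \sup_{P\in\Pc}\Ex_\Gamma(h).
\end{equation}

\begin{claim}\label{clm:exact}
Let the noise densities be symmetric about zero.

(a) For a budget-$m$ design and any of its masks $\Gamma$,
\begin{equation}
\Rm_\Gamma=\Big(\prod_{i\in\Gamma\setminus C}\eta_i\Big)\sum_{j\notin\Gamma}a_j^2, \label{eqn:exact}
\end{equation}
and Posterior SSDU satisfies $\Ex_\Gamma(h_Q)\le4\Rm_\Gamma$ for every $P\in\Pc$.

(b) For any law of $\Omega$ and any $\Gamma$ that omits a location, $\Rm_\Gamma=0$ if and only if $\Gamma\cup\{j\}$ is covered for every $j$.
\end{claim}
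\begin{proof}
See Appendix \ref{app:exact}, which also constructs a learner that attains \eqref{eqn:exact}.
\end{proof}

Thus no method recovers the benchmark exactly under a fixed budget. However, for Gaussian noise with $\gamma_i\le\gamma$ outside $C$, the product in \eqref{eqn:exact} is at most $(1-e^{-\gamma})^m$. The signal level in the calibration region plays no role. The noise is essential: as $\sigma_n\to0$, the product tends to one.

We now compare with splitting. If the input set $A$ contains all $m$ locations of $\Omega\setminus C$, it determines $\Omega$. The loss \eqref{eqn:loss} then places no constraint on the output of an unrestricted network outside $\Omega$. A splitting guarantee for an unsampled location must therefore drop at least one input sample.

\begin{claim}\label{clm:split}
In the setting of Claim \ref{clm:exact}(a), for each $j\notin\Gamma$ let $A_j\subset\Gamma$ be a random set with a prescribed law that always omits part of $\Gamma\setminus C$. Let $h_j$ be $\E_P[X_j|\Yt_{A_j}]$, or its average over $A_j$ and $\Nt$, with any $\tau\ge0$. Then some $P\in\Pc$ has
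\begin{equation}
\Ex_\Gamma(h)\ge\Big(\min_{i\in\Gamma\setminus C}\eta_i\Big)\sum_{j\notin\Gamma}\nu_j^2a_j^2,
\end{equation}
where $\nu_j=\max_{i\in\Gamma\setminus C}\Pb[i\notin A_j]\ge1/m$.
\end{claim}
\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

With equal coefficients $\eta<1$, the factor $\eta^m$ in \eqref{eqn:exact} becomes at least $\eta/m^2$ for the estimator of Result \ref{res:rssdu} and for averages over splits such as those of \cite{es}. It becomes at least $\eta/4$ if half of the samples are hidden.

\subsection{Test masks denser than the training masks}

Claim \ref{clm:main} does not require $\Gamma$ to occur in training. The relevant measure of its size is
\begin{equation}
d=\sum_{i\in\Gamma\setminus C}\eta_i .
\end{equation}
For Gaussian noise, \eqref{eqn:gauss} shows that $d$ is within a factor of two of $\sum_{i\in\Gamma\setminus C}\min(1,\gamma_i)$.

\begin{claim}\label{clm:dense}
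Consider a budget-$m$ design and any test mask $\Gamma$.

(a) If $m>d$, every consistent $Q$ satisfies
\begin{equation}
\Ex_\Gamma(h_Q)\le8e^{-d}\Big(\frac{ed}{m}\Big)^m\sum_{j=1}^qa_j^2 .
\end{equation}

(b) If $m\le d/50$ and the noise is symmetric, then
\begin{equation}
\Rm_\Gamma\ge(1-8^{-m})\sum_{j\notin\Gamma}a_j^2 .
\end{equation}
\end{claim}
\begin{proof}
See Appendix \ref{app:dense}.
\end{proof}

For $m\ge2d$, the factor $e^{-d}(ed/m)^m$ is below $0.83^m$. For $m\le d/50$, no learner does appreciably better on the unsampled locations, in the worst case, than filling them with zeros. The necessary and sufficient budget is therefore of order $d$, which at low signal-to-noise ratio can be far smaller than $|\Gamma|$.

\subsection{Losses on the root-sum-of-squares image}

Whether Robust SSDU extends to losses on the root-sum-of-squares (RSS) image is left open in \cite{mc}. An RSS pixel has the form $r=\|BX\|$ with $B$ linear, so it depends on all of k-space. We scale $B$ so that $r\le1$ under every law in $\Pc$.

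\begin{claim}\label{clm:rss}
Consider a budget-$m$ design, any test mask $\Gamma$, and a loss $\ell(\hat r,r)\in[0,1]$ that is $1$-Lipschitz in $r$. Let $\hat r_Q(Y_\Gamma)$ minimize the expected loss under a consistent $Q$. For every integer $1\le k\le m/2$,
\begin{multline}
\E_P\,\ell(\hat r_Q,r)-\inf_{\hat r}\E_P\,\ell(\hat r,r)\\
\le\frac{\pi^2}{k+2}+2\sqrt{\Pb\big[|S\setminus C|>m-2k\big]},
\end{multline}
where the infimum is over all functions of $Y_\Gamma$.
\end{claim}
\begin{proof}
See Appendix \ref{app:rss}.
\end{proof}

If $d\le(1-\zeta)m$ for a fixed $\zeta>0$, taking $k=\lfloor\zeta m/4\rfloor$ gives an excess loss of $O(1/m)$. This covers the $\ell_1$ loss on the RSS image, with no retraining.

\subsection{Finite training sets}

With finitely many scans, a fitted prior is only approximately consistent. It is not evident that a small fitting error on $m$ locations remains small on $m+1$ locations, which are never acquired together. The next claim shows that it does.

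Let $H^2(P,Q)=\E_\Omega\int(\sqrt{\rho_P}-\sqrt{\rho_Q})^2$, where $\rho_P$ and $\rho_Q$ are the densities of $Y_\Omega$ under the two priors. In a budget-$m$ design, let $\kappa\ge1$ bound the ratio of the probabilities of any two masks that differ by exchanging one location. Uniform sampling has $\kappa=1$.

\begin{claim}\label{clm:finite}
Consider a budget-$m$ design with $N\sim\mathcal{CN}(0,\sigma_n^2I)$ and $a_j\le a\sigma_n$ for all $j$. There is a constant $K$, depending only on $a$ and $c$, such that all $P,Q\in\Pc$ satisfy
\begin{equation}
\frac{\E_\Omega\,\Ex_\Omega(h_Q)}{q\sigma_n^2}\le K\Big(\kappa H^2(P,Q)+e^{-m^{1/3}/K}\Big). \label{eqn:stable}
\end{equation}
In particular, let $\hat Q$ maximize the likelihood of $n$ independent scans over a finite class $\Qc\subset\Pc$ that contains $P$. With probability at least $1-\beta$,
\begin{equation*}
\frac{\E_\Omega\,\Ex_\Omega(h_{\hat Q})}{q\sigma_n^2}\le K\Big(\frac{2\kappa\log(|\Qc|/\beta)}{n}+e^{-m^{1/3}/K}\Big).
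\end{equation*}
\end{claim}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

The term $\log|\Qc|/n$ has the same order as the usual bound for supervised least squares over a finite class. No factor depends on the number of possible masks. Inequality \eqref{eqn:stable} applies however $Q$ was fitted. For fully sampled Gaussian denoising, bounds on excess error in terms of Hellinger distance go back to \cite{jz} and were sharpened by polynomial approximation in \cite{cw}. The additional difficulty here lies in the unsampled locations.

\section{Discussion and conclusions}

The Robust SSDU loss determines more than the posterior mean given a degraded input. When all outputs of the network are tied to a single prior, it determines the benchmark up to the error in Claim \ref{clm:main}. That error is zero for Bernoulli masks and is minimax optimal within a factor of four under a fixed budget. The analysis also addresses three extensions suggested in \cite{mc}: other noise distributions, other sampling patterns and losses on the RSS image.

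These gains have a cost. Result \ref{res:rssdu} allows any sufficiently expressive architecture, whereas ours must be a posterior mean, and we make no claim that it can be trained efficiently. The noise law must be known and independent across locations. The bounds are informative only when many sampled locations have $\eta_i$ appreciably below one. This is more plausible for point-wise sampling of outer k-space than for column-wise sampling, where a whole column counts as one location. Claim \ref{clm:exact} shows that this limitation applies to every method unless more is assumed about the images.

Two quantitative questions remain. Claim \ref{clm:dense} locates the critical budget only between $d/50$ and $d$. In Claim \ref{clm:finite}, the constant $K$ is large, and we do not know whether $m^{1/3}$ can be replaced by $m$.

\section{Appendices}

\subsection{Proofs of the background results}\label{app:background}

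\begin{proof}[Proof of Result \ref{res:erase}]
Let $W'$ be such that $N_i$ is independent of $(Z,W',X_i)$. Then $\E[Z|W',Y_i]$ is the conditional expectation of $\E[Z|W',X_i]$ given $(W',Y_i)$. Applying \eqref{eqn:eta} conditionally on $W'$ and averaging gives
\begin{multline*}
\E\big[\E[Z|W',Y_i]^2\big]\le(1-\eta_i)\,\E\big[\E[Z|W']^2\big]\\
+\eta_i\,\E\big[\E[Z|W',X_i]^2\big].
\end{multline*}
Apply this to each $i\in\Gamma$ in turn. At each step, $W'$ consists of $W$, the clean entries kept so far, and the noisy entries that remain to be treated.
\end{proof}

\begin{proof}[Proof of Result \ref{res:binary}]
Let $X_j$ have law $\mu$, and let $g$ have mean zero and positive variance. For $g(x)>0>g(x')$, let $\mu_{x,x'}$ be the law on $\{x,x'\}$ under which $g$ has mean zero. Integrating over these pairs,
\begin{equation*}
\mu=\mu|_{\{g=0\}}+\iint\frac{g(x)-g(x')}{\E\max(g,0)}\,\mu_{x,x'}\,\mu(dx)\mu(dx').
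\end{equation*}
So $\mu$ is a mixture of one-point and two-point laws, under each of which $g$ has mean zero. Revealing the mixture component can only increase $\E[\E[g|Y_j]^2]$. It therefore suffices to test \eqref{eqn:eta} on two-point laws.

After a translation, the two points are $\pm x$ with $\|x\|\le a_j$. If their masses are $\lambda$ and $1-\lambda$, the ratio of the variances in \eqref{eqn:eta} is
\begin{equation*}
1-\int\frac{w_+w_-}{\lambda w_++(1-\lambda)w_-}.
\end{equation*}
This is concave in $\lambda$. By the symmetry of $w_j$, it is unchanged by $\lambda\mapsto1-\lambda$, so it is largest at $\lambda=1/2$. The maximum over $x$ is attained because translation is continuous in $L^1$. This proves \eqref{eqn:binary}.

By the Cauchy--Schwarz inequality,
\begin{equation}
\Big(\int\sqrt{w_+w_-}\Big)^2\le\int\frac{2w_+w_-}{w_++w_-}. \label{eqn:bhat}
\end{equation}
For Gaussian noise the left side is $e^{-2\|x\|^2/\sigma_n^2}$, which gives the upper bound in \eqref{eqn:gauss}. The lower bound is the variance explained by the best linear estimate of $s$ when $\|x\|=a_j$.
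\end{proof}

Below, $x_j$ denotes a maximizer in \eqref{eqn:binary}. Note that $\eta_j>0$, because no probability density is invariant under a nonzero translation.

\subsection{Proof of Claim \ref{clm:main}}\label{app:main}

Lemma \ref{lem:ident} identifies the minimizers. Lemma \ref{lem:close} passes from covered sets to the test mask.

\begin{lemma}\label{lem:ident}
A prior $Q\in\Pc$ minimizes $\Lc(f_Q)$ if and only if it is consistent.
\end{lemma}
\begin{proof}
Write $A=\Lambda\cap\Omega$. Conditioning on the masks and using the orthogonality property of conditional expectation,
\begin{equation*}
\Lc(f_Q)-\Lc(f_P)=\E\sum_{j\in\Omega}\big\|f_Q(\Yt_A)_j-f_P(\Yt_A)_j\big\|^2.
\end{equation*}
For $j\in\Omega$, the function $f_Q(\Yt_A)_j$ depends on $Q$ only through $Q_\Omega$. Hence consistent priors are minimizers.

Conversely, let $Q$ be a minimizer and let $\Pb[\Omega=T]>0$. The event $A=\Omega=T$ has positive probability, so $f_Q(y)_T=f_P(y)_T$ for almost every input $y$ on $T$. Let $\widetilde\rho_Q$ be the density of $\Yt_T$ under $Q$, which is smooth and positive. Differentiating the convolution with the density of $\Nt$ gives Tweedie's formula,
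\begin{equation*}
f_Q(y)_T=y+\tfrac{\tau^2}{2}\nabla\log\widetilde\rho_Q(y).
\end{equation*}
Thus $\widetilde\rho_Q/\widetilde\rho_P$ is constant, and the two densities are equal. The characteristic function of $(N+\Nt)_T$ is nonzero near the origin, so those of $P_T$ and $Q_T$ agree there. Both are analytic, since the laws have bounded support. Therefore $P_T=Q_T$, and every covered set lies in such a $T$. For Gaussian $N$, the characteristic function of the noise has no zeros and analyticity is not needed.
\end{proof}

\begin{lemma}\label{lem:close}
Consider two laws for $(W,X)$, each satisfying $\|X_j\|\le a_j$ and independent of $N$. Suppose that they give the same law to $(W,X_T)$, except for $T$ in a family that contains $S$ with probability at most $\epsilon$. Let $\rho,\rho'$ be the two densities of $(W,Y_\Gamma)$ with respect to a common measure. Then
\begin{equation*}
\int\sqrt{\rho\rho'}\ge1-\epsilon,\qquad\frac12\int|\rho-\rho'|\le\sqrt\epsilon .
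\end{equation*}
\end{lemma}
\begin{proof}
Let a uniform sign $Z$ select one of the two laws, and let $G=\E[Z|W,Y_\Gamma]=(\rho-\rho')/(\rho+\rho')$. Outside the exceptional family, $\E[Z|W,X_T]=0$. Result \ref{res:erase} therefore gives $\E G^2\le\epsilon$. Now use
\begin{equation*}
1-\E G^2=\int\frac{2\rho\rho'}{\rho+\rho'}\le\int\sqrt{\rho\rho'}
\end{equation*}
and $\frac12\int|\rho-\rho'|=\E|G|$.
\end{proof}

To prove \eqref{eqn:main}, fix $j$ and a consistent $Q$. Let $\rho_P,\rho_Q$ be the densities of $Y_\Gamma$. Let $b(y)$ be the integral of the geometric mean of the two posterior laws of $X_j$ given $Y_\Gamma=y$, with $b(y)=0$ if either density vanishes at $y$. Lemma \ref{lem:close} with $W=X_j$, followed by Cauchy--Schwarz, gives
\begin{equation*}
1-\epsilon_j\le\int b\sqrt{\rho_P\rho_Q}\le\big(\E_P\,b^2\big)^{1/2}.
\end{equation*}
The total variation distance between the two posteriors is at most $\sqrt{1-b^2}$. Their means thus differ by at most $2a_j\sqrt{1-b^2}$, and
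\begin{equation*}
\E_P\|h_{Q,j}-h_{P,j}\|^2\le4a_j^2\big(1-(1-\epsilon_j)^2\big)\le8a_j^2\epsilon_j .
\end{equation*}
Summing over $j$ gives \eqref{eqn:main}.

For the sharper constant we use another consequence of Result \ref{res:erase}. Suppose that $g(X_\Gamma)\in\mathbb{C}^c$ satisfies
\begin{equation}
\E[g|X_T]=0\ \text{ for all }T\subseteq\Gamma\text{ with }T\cup\{j\}\text{ covered}. \label{eqn:orth}
\end{equation}
Applying Result \ref{res:erase} to each real component of $g$, with $W$ constant, gives
\begin{equation}
\E\big\|\E[g|Y_\Gamma]\big\|^2\le\epsilon_j\,\E\|g\|^2. \label{eqn:contract}
\end{equation}
If $\Gamma$ is covered, then $P_\Gamma=Q_\Gamma$. Take $g=\E_Q[X_j|X_\Gamma]-\E_P[X_j|X_\Gamma]$. Consistency gives \eqref{eqn:orth}. Also $\|g\|\le2a_j$ and $h_{Q,j}-h_{P,j}=\E[g|Y_\Gamma]$. Hence \eqref{eqn:contract} gives the bound $4a_j^2\epsilon_j$. \hfill$\blacksquare$

\subsection{Proof of Claim \ref{clm:exact}}\label{app:exact}

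\textit{Upper bound.} Let $\Gamma$ be a mask of a budget-$m$ design. Then $\epsilon_j=0$ for $j\in\Gamma$. For $j\notin\Gamma$, the set $S\cup\{j\}$ is uncovered exactly when $S\supseteq\Gamma\setminus C$, so $\epsilon_j=\prod_{i\in\Gamma\setminus C}\eta_i$.

Let $\mathcal V_j$ be the closed span in $L^2(P_\Gamma;\mathbb{C}^c)$ of the functions of $X_T$, over all $T\subseteq\Gamma$ with $T\cup\{j\}$ covered. Let $g_j$ be the orthogonal projection of $\E_P[X_j|X_\Gamma]$ onto $\mathcal V_j$, and set
\begin{equation*}
h_j(Y_\Gamma)=\E_P[g_j(X_\Gamma)|Y_\Gamma].
\end{equation*}
This estimator is determined by $P_\Gamma$ and the inner products $\E_P\langle X_j,\phi(X_T)\rangle$ for those $T$. All of them involve only covered sets. By the characteristic function argument in Lemma \ref{lem:ident}, they are determined by the law of $(\Omega,Y_\Omega)$, so we have defined a learner.

The residual $g=\E_P[X_j|X_\Gamma]-g_j$ satisfies \eqref{eqn:orth} and $\E\|g\|^2\le a_j^2$. By \eqref{eqn:contract}, $\Ex_\Gamma(h)\le\sum_ja_j^2\epsilon_j$, which is the right side of \eqref{eqn:exact}.

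\textit{Lower bound.} We hide a sign in $X_\Gamma$, as in secret sharing. Let $e_1$ be a unit vector in $\mathbb{C}^c$.

\begin{lemma}\label{lem:two}
Let $J$ be disjoint from $\Gamma$, and let a sign $s$ be jointly distributed with $X_\Gamma$, where $\|X_i\|\le a_i$. Suppose that $(s,X_{T\cap\Gamma})$ and $(-s,X_{T\cap\Gamma})$ have the same law for every covered $T$ that meets $J$. Then
\begin{equation*}
\Rm_\Gamma\ge\E\big[\E[s|Y_\Gamma]^2\big]\sum_{j\in J}a_j^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Define $P_\pm\in\Pc$ by setting $X_j=\pm a_jse_1$ for $j\in J$ and $X_j=0$ outside $\Gamma\cup J$. These laws agree on every covered set, so a learner's output has the same law under both. They also give the same law to $Y_\Gamma$. Their posterior means at $j\in J$ are $\pm u_j$, where $u_j=a_j\E[s|Y_\Gamma]e_1$. The lemma follows by taking expectations in
\begin{equation*}
\tfrac12\|h_j-u_j\|^2+\tfrac12\|h_j+u_j\|^2\ge\|u_j\|^2. \qedhere
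\end{equation*}
\end{proof}

Given $F\subseteq\Gamma$, let $J$ consist of the $j\notin\Gamma$ for which $F\cup\{j\}$ is not covered. Take independent uniform signs $s_i$. Set $X_i=s_ix_i$ on $F$, set $X_i=0$ on $\Gamma\setminus F$, and let $s=\prod_{i\in F}s_i$. A covered set that meets $J$ omits some $i\in F$. Flipping that $s_i$ verifies the hypothesis of Lemma \ref{lem:two}. By independence, $\E[s|Y_\Gamma]=\prod_{i\in F}\E[s_i|Y_i]$, so Result \ref{res:binary} gives
\begin{equation}
\Rm_\Gamma\ge\Big(\prod_{i\in F}\eta_i\Big)\sum_{j\in J}a_j^2. \label{eqn:parity}
\end{equation}

For (a), take $F=\Gamma\setminus C$, so that $J$ is the complement of $\Gamma$. This proves \eqref{eqn:exact}, and the factor of four follows from Claim \ref{clm:main}.

For (b), if every $\Gamma\cup\{j\}$ is covered, Claim \ref{clm:main} gives $\Rm_\Gamma=0$. Otherwise $\Gamma\cup\{j\}$ is uncovered for some $j\notin\Gamma$, because supersets of uncovered sets are uncovered. Then \eqref{eqn:parity} with $F=\Gamma$ is positive. \hfill$\blacksquare$

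\subsection{Proof of Claim \ref{clm:split}}\label{app:split}

Since $A_j$ always omits one of $m$ locations, $\nu_j\ge1/m$. Let $i(j)$ attain the maximum that defines $\nu_j$. With independent uniform signs $s_i$, set $X_i=s_ix_i$ on $\Gamma\setminus C$, set $X_i=0$ on $C$, and set $X_j=a_js_{i(j)}e_1$ for $j\notin\Gamma$.

By Jensen's inequality it suffices to treat the averaged estimator. Fix $j$ and write $i=i(j)$. Let $t=\E[s_i|Y_i]$, and let $\psi(Y_i)$ be the average of $\E[s_i|\Yt_i]$ over $\Nt_i$. Then $h_{P,j}=a_jte_1$ and $h_j=a_j(1-\nu_j)\psi e_1$. We have $\E t^2=\eta_i$ and
\begin{equation*}
\E[\psi t]=\E[\psi s_i]=\E\big[\E[s_i|\Yt_i]^2\big]\le\eta_i .
\end{equation*}
Therefore $\E[(t-(1-\nu_j)\psi)t]\ge\nu_j\eta_i$. Cauchy--Schwarz gives $\E(t-(1-\nu_j)\psi)^2\ge\nu_j^2\eta_i$. Multiply by $a_j^2$ and sum over $j\notin\Gamma$. \hfill$\blacksquare$

\subsection{Proof of Claim \ref{clm:dense}}\label{app:dense}

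For (a), note that $\epsilon_j\le\Pb[|S\setminus C|\ge m]$. The variable $|S\setminus C|$ is a sum of independent Bernoulli variables with total mean $d$. The Chernoff bound gives $\epsilon_j\le e^{-d}(ed/m)^m$, and Claim \ref{clm:main} applies.

For (b), we use coset coding, as for the wiretap channel \cite{ow}. Since $\eta_i\le1$ and $d\ge50m$, we can greedily choose $10m$ disjoint blocks in $\Gamma\setminus C$, on each of which $4\le\sum\eta_i<5$.

There is a $5m\times10m$ matrix $M$ over $\mathbb{F}_2$ in which any $m$ columns are linearly independent. Indeed, choose the columns one at a time, as in the Gilbert--Varshamov argument. Each must avoid at most $\sum_{i<m}\binom{10m}{i}\le2^{4.7m}<2^{5m}$ vectors, since the binary entropy of $0.1$ is below $0.47$.

Fix $v\in\mathbb{F}_2^{10m}$. Draw $u\in\mathbb{F}_2^{5m}$ and $b\in\mathbb{F}_2$ uniformly and independently, and put $z=uM+bv$ and $s=(-1)^b$. Set $X_i=(-1)^{z_l}x_i$ for $i$ in block $l$, and $X_i=0$ elsewhere on $\Gamma$. A covered set meets at most $m$ blocks. The corresponding entries of $z$ are uniform and independent of $b$, so Lemma \ref{lem:two} applies with $J$ the complement of $\Gamma$.

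It remains to choose $v$ so that $s$ can be recovered from $Y_\Gamma$. Let $\rho_z$ be the density of $Y_\Gamma$ given $z$, and let $\mathrm{wt}$ denote Hamming weight. By \eqref{eqn:bhat}, each location at which two signals differ contributes a factor of at most $\sqrt{1-\eta_i}\le e^{-\eta_i/2}$ to $\int\sqrt{\rho_z\rho_{z'}}$. Hence
\begin{equation*}
\int\sqrt{\rho_z\rho_{z'}}\le e^{-2\,\mathrm{wt}(z+z')}.
\end{equation*}
Given $b$, the density of $Y_\Gamma$ is $\bar\rho_b=2^{-5m}\sum_u\rho_{uM+bv}$. By the subadditivity of the square root,
\begin{align*}
1-\E\big[\E[s|Y_\Gamma]^2\big]&=\int\frac{2\bar\rho_0\bar\rho_1}{\bar\rho_0+\bar\rho_1}\le\int\sqrt{\bar\rho_0\bar\rho_1}\\
&\le\sum_ue^{-2\,\mathrm{wt}(uM+v)}.
\end{align*}
The average of the last sum over $v$ is $2^{5m}\big((1+e^{-2})/2\big)^{10m}$, which is less than $8^{-m}$. Some $v$ therefore makes it less than $8^{-m}$. \hfill$\blacksquare$

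\subsection{Proof of Claim \ref{clm:rss}}\label{app:rss}

We replace $r$ by a nearby random variable whose conditional law is polynomial in $X$. Let $\xi\in[-\pi,\pi]$ be independent of everything else, with the Fej\'er--Korovkin density, which is proportional to
\begin{equation*}
\Big|\sum_{l=0}^k\sin\Big(\frac{(l+1)\pi}{k+2}\Big)e^{\mathrm{i}l\xi}\Big|^2 .
\end{equation*}
This is an even trigonometric polynomial of degree $k$, and $\E\cos\xi=\cos(\pi/(k+2))$. Thus
\begin{equation*}
\E|\xi|\le\pi\big(\E\sin^2(\xi/2)\big)^{1/2}\le\frac{\pi^2}{2(k+2)}.
\end{equation*}
Write $r=\cos(\vartheta/2)$ with $\vartheta\in[0,\pi]$, and let $W=|\cos((\vartheta+\xi)/2)|$. Under any prior, $\E|W-r|\le\pi^2/(4(k+2))$.

For bounded $\phi$, the function $\E[\phi(W)|X]$ is the convolution of an even $2\pi$-periodic function with the density of $\xi$, evaluated at $\vartheta$. It is therefore a polynomial of degree at most $k$ in $\cos\vartheta=2\|BX\|^2-1$. Each of its monomials in the real coordinates of $X$ involves at most $2k$ locations. It follows that $(W,X_T)$ has the same law under $P$ and $Q$ whenever $|T\setminus C|\le m-2k$.

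Let $\epsilon=\Pb[|S\setminus C|>m-2k]$. By Lemma \ref{lem:close}, the two laws of $(W,Y_\Gamma)$ are within $\sqrt\epsilon$ in total variation. Replacing $r$ by $W$ under each prior shows that every rule $\hat r$ satisfies
\begin{equation*}
\big|\E_P\,\ell(\hat r,r)-\E_Q\,\ell(\hat r,r)\big|\le\frac{\pi^2}{2(k+2)}+\sqrt\epsilon .
\end{equation*}
Apply this to $\hat r_Q$ and to an arbitrary competitor, and use the optimality of $\hat r_Q$ under $Q$. \hfill$\blacksquare$

\subsection{Proof of Claim \ref{clm:finite}}\label{app:finite}

Scale so that $\sigma_n=1$. Each real noise coordinate then has variance $1/2$. Let $Z$ be a uniform sign, and draw $X$ from $P$ if $Z=1$ and from $Q$ otherwise. In this appendix, $\E$ refers to this mixture. Define
\begin{equation*}
G_T=\E[Z|Y_T],\qquad D(T)=\E G_T^2 .
\end{equation*}
In terms of the densities of $Y_T$, we have $D(T)=\frac12\int(\rho_P-\rho_Q)^2/(\rho_P+\rho_Q)$. Consequently,
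\begin{equation}
\E_\Omega D(\Omega)\le H^2(P,Q). \label{eqn:DH}
\end{equation}
Since $X$ is bounded, $G_T$ is smooth with bounded derivatives. Differentiating Bayes' formula gives
\begin{equation}
\nabla_jG_T=2\Cov(Z,X_j|Y_T),\qquad j\in T. \label{eqn:gradcov}
\end{equation}
Lemma \ref{lem:grad} shows that the mean squared gradient grows only like the square root of the dimension. Lemma \ref{lem:extend} uses this to add one location.

\begin{lemma}\label{lem:grad}
Let $I\subseteq T$ and $k=c|I|$, and let $L$ be an integer with $1\le L\le k/4$. Then
\begin{equation*}
\E\|\nabla_IG_T\|^2\le450\sqrt k\,L^{3/2}\big(D(T)+e^{-L}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Write $G=G_T$, $D=D(T)$ and $\bar D=D+e^{-L}$. The variable $V=\|N_I\|^2$ is Gamma distributed with shape $k$ and scale one. Put
\begin{equation*}
z_0=\sqrt{L/k}\le\tfrac12,\qquad U=V-k-2\sqrt{kL}.
\end{equation*}
For real $|z|\le1/2$, the inequality $-\log(1-z)-z\le z^2$ gives $\E e^{zU}\le\exp(kz^2-2z\sqrt{kL})$. So $\E e^{zU}$ is at most $e^{3L}$ on $[-z_0,z_0]$, at most $1$ on $[0,z_0]$, and at most $e^{-L}$ at $z_0$.

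Consider $\Phi(z)=\E[ZGe^{zU}]$, which is analytic for $\operatorname{Re}z<1$. We first bound it on $[0,z_0]$. Let $\E_z$ denote expectation after reweighting by $e^{zU}/\E e^{zU}$. The reweighting only raises the noise variance on $I$ to $1/(1-z)$. This can be simulated by adding independent noise, so $\E_z[\E_z[Z|Y_T]^2]\le D$. Keeping the function $G$ fixed, Cauchy--Schwarz under $\E_z$ gives
\begin{equation*}
\Phi(z)^2\le D\cdot\E e^{zU}\cdot\E[G^2e^{zU}].
\end{equation*}
Splitting according to the sign of $U$ and using $|G|\le1$, we get $\E[G^2e^{zU}]\le D+\E e^{z_0U}\le\bar D$. Hence $|\Phi|\le\bar D$ on $[0,z_0]$.

On the complex disc $|z|\le z_0$ we have $|\Phi|\le e^{3L}$. By Cauchy's estimates, the degree-$L$ Taylor polynomial of $\Phi$ at zero approximates it on $[0,e^{-4}z_0]$ within
\begin{equation*}
e^{3L}\sum_{l>L}e^{-4l}\le0.02\,e^{-L}.
\end{equation*}
That polynomial is therefore bounded by $1.02\bar D$ on this interval. Markov's inequality \cite{dl} states that, on an interval of length $\lambda$, the derivative of a polynomial of degree at most $L$ is bounded by $2L^2/\lambda$ times the maximum modulus of the polynomial. It follows that
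\begin{equation}
|\Phi'(0)|\le2.04\,e^4\sqrt k\,L^{3/2}\bar D\le112\sqrt k\,L^{3/2}\bar D. \label{eqn:markov}
\end{equation}

Finally, Gaussian integration by parts gives $\E[(V-k)F]=\frac14\E[\Delta_IF]$ for $F=G^2-2ZG$, where $\Delta_I$ is the Laplacian in $Y_I$. Here
\begin{equation*}
\Delta_IF=2\|\nabla_IG\|^2+2(G-Z)\Delta_IG,
\end{equation*}
and the last term has mean zero. Since $\E F=-D$,
\begin{align*}
\tfrac12\E\|\nabla_IG\|^2&=\E[UF]-2\sqrt{kL}\,D\\
&\le\E[UG^2]-2\Phi'(0).
\end{align*}
Also $\E[UG^2]\le z_0^{-1}\E e^{z_0U}\le\sqrt k\,\bar D$. Combining this with \eqref{eqn:markov} gives the constant $2(1+224)=450$.
\end{proof}

From now on, set
\begin{equation*}
K_0=\big(450\sqrt c\,e^{8a^2}\big)^{2/3},\qquad L=\lfloor m^{1/3}/K_0\rfloor .
\end{equation*}
If $L=0$, then \eqref{eqn:stable} follows for a suitable $K$ from $\Ex_\Omega(h_Q)\le4a^2q$. We therefore assume $L\ge1$. Note that $L\le m/4$.

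\begin{lemma}\label{lem:extend}
If $I\subseteq T$ and $|I|=m$, then
\begin{equation*}
D(T)\le\frac2m\sum_{i\in I}D(T\setminus\{i\})+e^{-L}.
\end{equation*}
\end{lemma}
\begin{proof}
We use the Poincar\'e inequality of \cite{bgmz}. It states that if $\mu$ is the convolution of $\mathcal N(0,\sigma^2I)$ with a law supported in a ball of radius $a$, then $\Var_\mu\phi\le\sigma^2e^{4a^2/\sigma^2}\E_\mu\|\nabla\phi\|^2$ for smooth $\phi$. The law of $Y_i$ given $Y_{T\setminus\{i\}}$ has this form with $\sigma^2=1/2$. Since $G_{T\setminus\{i\}}=\E[G_T|Y_{T\setminus\{i\}}]$,
\begin{align*}
D(T)-D(T\setminus\{i\})&=\E\Var(G_T|Y_{T\setminus\{i\}})\\
&\le\tfrac12e^{8a^2}\E\|\nabla_iG_T\|^2 .
\end{align*}
By Lemma \ref{lem:grad} and the choice of $L$, the sum of the right side over $i\in I$ is at most $\frac m2(D(T)+e^{-L})$. Rearranging proves the lemma.
\end{proof}

Fix a mask $\Omega$ and let $v_j=\Cov(Z,X_j|Y_\Omega)$. Conditioning on $Z$ gives
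\begin{equation*}
v_j=\tfrac12(1-G_\Omega^2)(h_{P,j}-h_{Q,j}).
\end{equation*}
If $G_\Omega^2\le1/2$, then $\|h_{P,j}-h_{Q,j}\|^2\le16\|v_j\|^2$. Otherwise $\|h_{P,j}-h_{Q,j}\|^2\le4a^2\le8a^2G_\Omega^2$. As $\E_P\le2\E$ on nonnegative functions,
\begin{equation}
\Ex_\Omega(h_Q)\le32\sum_{j=1}^q\E\|v_j\|^2+16a^2qD(\Omega). \label{eqn:reduce}
\end{equation}

\textit{Case 1} ($j\in\Omega$): By \eqref{eqn:gradcov}, Lemma \ref{lem:grad} with $I=T=\Omega$, and the choice of $L$,
\begin{equation}
\sum_{j\in\Omega}\E\|v_j\|^2\le q\big(D(\Omega)+e^{-L}\big). \label{eqn:case1}
\end{equation}

\textit{Case 2} ($j\notin\Omega$): The noise $N_j$ is independent of $(Z,Y_\Omega)$, so
\begin{equation*}
v_j=\Cov(Z,Y_j|Y_\Omega)=\Cov(G_{\Omega\cup\{j\}},Y_j|Y_\Omega).
\end{equation*}
Cauchy--Schwarz gives $\E\|v_j\|^2\le(a^2+c)D(\Omega\cup\{j\})$. Lemma \ref{lem:extend} with $I=\Omega\setminus C$ then gives
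\begin{equation*}
\E\|v_j\|^2\le(a^2+c)\Big(\frac2m\sum_{i\in\Omega\setminus C}D(\Omega^{ij})+e^{-L}\Big),
\end{equation*}
where $\Omega^{ij}$ is $\Omega$ with $i$ replaced by $j$. Each mask arises as $\Omega^{ij}$ from at most $mq$ triples $(\Omega,i,j)$. In each triple, $\Omega$ is at most $\kappa$ times as probable as $\Omega^{ij}$. Therefore
\begin{equation}
\E_\Omega\sum_{j\notin\Omega}\E\|v_j\|^2\le q(a^2+c)\big(2\kappa\,\E_\Omega D(\Omega)+e^{-L}\big). \label{eqn:case2}
\end{equation}

\textit{Combining the cases}: Average \eqref{eqn:reduce} over $\Omega$ and insert \eqref{eqn:case1}, \eqref{eqn:case2} and \eqref{eqn:DH}. Since $e^{-L}\le e^{1-m^{1/3}/K_0}$, this proves \eqref{eqn:stable}.

For the last statement, fix $Q\in\Qc$. The square root of the likelihood ratio of $Q$ to $P$ on $n$ scans has mean $(1-H^2(P,Q)/2)^n$. So $Q$ is at least as likely as $P$ with probability at most $e^{-nH^2(P,Q)/2}$. A union bound gives $H^2(P,\hat Q)\le2\log(|\Qc|/\beta)/n$ with probability at least $1-\beta$. \hfill$\blacksquare$

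\end{document}
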